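# Undecidability of Throughput Problems for Freeway Networks under Free-Flow Ramp Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput of vehicle-level ramp metering is known exactly in special cases, and otherwise lies between an inner estimate and a load bound. We show that two basic questions about it have no algorithmic answer. The model is in discrete time, with first-in-first-out on-ramp queues, independent Bernoulli arrivals of a common rate, and arbitrarily many ramps. First, consider the DRRA policy of Pooladsanj, Savla and Ioannou, with its periodic release times given as input. It is undecidable whether the expected queues stay bounded, and no algorithm approximates the throughput within any constant factor. This holds on a single ring road with one destination per on-ramp. Second, on acyclic networks it is undecidable whether policies that keep the mainline in free flow can approach the load bound, even if only two on-ramps have random routes. We also show that the best throughput of such policies is computable to any accuracy, so the second result cannot be strengthened to inapproximability.

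## I. Introduction

Ramp metering protects a freeway by deciding when each waiting vehicle may enter. The first question about a metering policy is how much demand it can serve. This paper shows that, at the vehicle level, two basic forms of this question are undecidable.

Most metering designs rest on macroscopic flow models [3]. Pooladsanj, Savla and Ioannou instead model individual vehicles and their safety distances. On a ring road with merging at the free flow speed, they stabilize every demand whose maximum load is below one [2]. Storm et al. prove a similar linear criterion for a stochastic ring [4].

For networks with merge junctions, [1] introduces the Dynamic Release Rate policy with rate Allocation (DRRA), which restricts each on-ramp to periodic release times. It proves an inner estimate of the throughput on acyclic networks, and an outer estimate given by the load. In its cyclic example these formulas give $1/3$ and $5/9$. The simulated throughput of DRRA is $0.4$, while a variant that reads the routes reaches $5/9$. Cyclic networks and tighter estimates are left open. This suggests two questions:

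1. What is the throughput of DRRA for a given allocation of release times?
2. On which networks can some policy approach the load bound?

We prove that no algorithm answers the first question within any constant factor, even on a ring road. We prove that the second is undecidable for free-flow policies, even on acyclic networks. There each vehicle waits in only one queue, and the mainline stores nothing beyond its travel time. The difficulty comes from the random order of the routes in two queues. That this order can cost throughput is known from input-queued switches [5]. By contrast, in constrained queueing systems with a separate queue for each class, the capacity region is a polytope [6].

The closest earlier results are due to Gamarnik [7] and Gamarnik and Katz [8], [9]. They use counter machines to prove that stability is undecidable for constrained walks, priority queueing networks and the Skorokhod problem. Their constructions are deterministic, and [9] points to the control of random trajectories over infinite time as an obstacle. Baeumer and Kresin overcome that obstacle for signed Hawkes processes [10]. On the ring road, vehicles cannot move between queues, arrivals cannot be controlled, and one construction must work over an arbitrarily wide range of arrival rates.

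The proofs borrow several ideas. The reduction from counter machines follows [7], [8]. Slowing a random computation so that its errors are summable appears in [11], and our scale variable is transient for the reason found by Lamperti [12]. Encoding conflicts by crossing bufferless routes is used in [13]. The counting arguments in Appendices III and IV adapt those for longest common subsequences [14], [15]. Comparing throughput with the time to clear a batch is in the spirit of the saturation rule [16].

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the appendices.

We write $\mathbb N$ and $\mathbb N_0$ for the positive and non-negative integers, $[m]=\{1,\dots,m\}$, and $z^+=\max\{z,0\}$ for real $z$. A function of $u$ is *negligible* if it is at most $c'\exp(-u^c)$ for some $c,c'>0$. These constants may depend on the network and the arrival rate, but not on time.

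## II. Problem Formulation

We use the slotted model of [1], with cycles allowed.

### A. Network Topology

The network is a finite directed graph of single-lane segments. It has $m$ on-ramps and some off-ramps, attached at distinct nodes. A *route* is a path from an on-ramp to an off-ramp that visits no node twice. A *ring road* is a network whose mainline is one directed cycle.

### B. Vehicle-Level Objectives

Vehicles enter and travel at the free flow speed $V_f$. The unit of time is the minimum safe headway $\tau$ at that speed. Each segment has a positive integer length in units of $V_f\tau$, so vehicles occupy *slots* that advance one unit per step.

A vehicle released at time $t$ on route $p$ reaches node $v$ at time $t+d_p(v)$, where $d_p(v)$ is the distance to $v$ along $p$. A collection of releases is *safe* if no two vehicles are at the same node at the same time. No vehicle then needs to slow down.

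### C. Demand Model

The arrivals $A_i(t)\in\{0,1\}$ are independent over on-ramps $i$ and steps $t$. They have a common mean $\lambda$, as in the simulations of [1]. Each vehicle at on-ramp $i$ independently takes route $p$ with rational probability $R_{ip}$.

The *load* of a node is the mean number of arrivals per step whose routes contain it. Let $\lambda_{\rm load}$ be the value of $\lambda$ at which the largest load equals one.

### D. Ramp Metering and Performance Metric

The system starts empty, and each on-ramp releases vehicles in order of arrival. The queue sizes satisfy
$$Q_i(t+1)=Q_i(t)-\pi_i(t)+A_i(t),$$
where $\pi_i(t)\in\{0,1\}$ indicates a release and $\pi_i(t)\le Q_i(t)$.

A *free-flow policy* is one whose releases are always safe. It may randomize, know $\lambda$ and $R$, and read the routes of all waiting vehicles.

The network is *under-saturated* if $\limsup_t\mathbb E[Q_i(t)]<\infty$ for all $i$, and *saturated* otherwise. The *throughput* of a policy is the supremum of the $\lambda$ for which it keeps the network under-saturated. Let $\lambda_{\rm opt}$ be the supremum of the throughputs of all free-flow policies. A node passes at most one vehicle per step, so $\lambda_{\rm opt}\le\lambda_{\rm load}$.

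## III. Main Results

### A. Throughput of the DRRA Policy

**Definition 1 (DRRA [1]).** The policy has a cycle length $T\in\mathbb N$ and a periodic set of release times for each on-ramp. These sets are chosen so that released vehicles cannot meet at a merge junction. At each multiple of $T$, every on-ramp sets its quota to its queue size. It releases a vehicle when the time is one of its release times, its quota is not used up, and the passing slot is empty.

The policy in [1] also has an adaptive time gap, which stays at zero when the mainline starts empty. On a ring road, all periodic release times are admissible.

A *two-counter machine* is a finite program acting on $c_1,c_2\in\mathbb N_0$, both initially zero. An instruction does one of three things:

- it increments a counter and jumps;
- it tests a counter, decrements it if it is positive, and jumps according to the result;
- it halts.

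Whether such a machine halts is undecidable [17]. We assume that its first instruction is not a halt.

**Theorem 1.** *Fix $T\in\mathbb N$. From a two-counter machine $M$ and $\kappa\in\mathbb N$, one can compute a ring road with one route per on-ramp, periodic release times, and a rational $\bar\lambda\in(0,1/\kappa)$, such that under DRRA:*

*(i) if $M$ halts, the network is under-saturated for every $\lambda<\kappa\bar\lambda$;*

*(ii) if $M$ does not halt, it is saturated for every $\lambda\ge\bar\lambda$.*

*Hence under-saturation is undecidable, and no algorithm approximates the throughput of DRRA within a constant factor.*

*Proof.* See Appendix II. ∎

One slot acts as a program counter, whose state is the destination of the vehicle in it. Five on-ramp queues serve as noisy memory. While the program runs, the slot never reaches a certain group of on-ramps empty. When the program stops, that group takes over the slot and triggers the draining of every other queue.

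*Remark 1.* The result does not depend on measuring queues by their expectation. In case (i), all their moments are bounded. In case (ii), some queue grows linearly with positive probability.

*Remark 2.* A designer may open every slot of a ring road to every on-ramp, and then the load bound is tight [2]. Theorem 1 concerns the analysis of a given allocation, as does the inner estimate of [1]. It shows that every computable inner or outer estimate valid on ring roads is off by an arbitrarily large factor on some instance.

### B. Tightness of the Necessary Condition

We now let the policy be chosen freely and allow merge junctions.

**Theorem 2.** *Given an acyclic network and a routing matrix, it is undecidable whether $\lambda_{\rm opt}=\lambda_{\rm load}$. This remains true when two on-ramps have three equally likely routes each and every other on-ramp uses one route.*

*Proof.* See Appendix III. ∎

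Unlike the throughput of DRRA, the optimum can be approximated. Let $\Delta$ be one plus the length of the longest route.

**Theorem 3.** *For every network, routing matrix and $r\in\mathbb N$, one can compute a rational $\lambda_r$ such that*
$$\lambda_r\le\lambda_{\rm opt}\le(1+\delta_r)\lambda_r,\qquad \delta_r=\frac{\Delta}{r}+2\Delta m\sqrt{\frac{\ln(r+1)}{r}}.$$

*Proof.* See Appendix IV. ∎

*Remark 3.* The positive values of $\lambda_{\rm load}-\lambda_{\rm opt}$ have no computable positive lower bound in terms of the size of the instance. With such a bound, Theorem 3 would decide the problem in Theorem 2.

## IV. Conclusion and Future Work

The throughput of DRRA for a given allocation cannot be approximated, even on a ring road. The best free-flow throughput can be approximated, but no algorithm recognizes the acyclic networks on which it equals the load bound. Exact criteria must therefore be sought in restricted classes of networks or allocations.

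The networks constructed here are large, and the proof of Theorem 1 uses exact equality of five arrival rates. We leave open whether that theorem survives independent perturbations of the rates. We also leave open whether Theorem 2 holds with only one on-ramp that has random routes.

## Appendix I. Computing with Noisy Queues

A *polling controller* acts on five queues $K,U,V,X_1,X_2$, called *registers*. The same letters denote their sizes. The controller has states $1,\dots,q$, and in state $s$ it polls a register $r(s)$. If that register is nonempty, the poll *succeeds*: one vehicle is removed and the next state is $s^+$. Otherwise the poll *fails* and the next state is $s^0$. Either successor may be "stop".

We assume the following.

**(A)** The registers receive independent Bernoulli($\lambda$) arrivals and lose vehicles only through polls. The first poll occurs within $P$ steps. Each later poll occurs between $1$ and $P$ steps after the previous one, at a time known when the previous one is made. Finally, $0<\lambda P\le1/20$.

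**Lemma 1.** *From $M$ one can compute a polling controller, independent of $\lambda$ and $P$, whose state $1$ polls $K$ and repeats on failure. Under (A) it has the following properties.*

*(i) Suppose $M$ does not halt and $x$ is large. Started in state $1$ with $U=x$ and the other registers empty, the controller runs forever with probability at least $1/2$.*

*(ii) Suppose $M$ halts. Uniformly over starting states with all registers at most $x^{1/2}$, the probability that the controller has not stopped after $x^4$ steps is negligible in $x$.*

*Proof.* **The controller.** The register $K$ is a clock, and $U,V$ are the two halves of an hourglass. The controller works in *phases*. A phase is specified by numbers $a_r\in\{0,1,2\}$ for $r\in\{U,V,X_1,X_2\}$, and by one of these registers, the *timer*, for which $a_r=2$. With $B=10^4$, it has three parts.

- **(P1)** Poll $K$ until $B$ polls have succeeded.
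- **(P2)** Repeat the following *tick*: poll $K$ until a poll succeeds, then poll each $r$ exactly $a_r$ times. End after the first tick in which a poll of the timer fails.
- **(P3)** Poll $K$ until a poll fails, then poll it once more. This last poll is the *coin*.

Given the past up to the failed poll, the coin succeeds with probability in $[\lambda,1/20]$. Every complete phase ends with $K\le P$.

A *round* simulates $M$ from its first instruction. Each instruction takes two phases, called *flips*. The first has timer $U$ and $a_V=0$. The second has timer $V$ and $a_U=0$. In both, $a_{X_j}$ is $0$ if $c_j$ is incremented, $2$ if $c_j$ is tested, and $1$ otherwise. A test answers "zero" exactly when a poll of $X_j$ fails in the first flip.

If the simulation reaches a halt, the controller stops. Otherwise it looks at the coin of the second flip, and goes on to the next instruction if that coin fails. If the coin succeeds, it performs two *reset* phases, with timers $X_1$ and $X_2$ and all other $a_r=1$. It then begins a new round in state $1$. This needs only finitely many states.

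Let $W$ be the random walk with increments $A_U+A_V-2A_K$. These are bounded, have mean zero, and have variance at most $6\lambda$. Every phase has $a_U+a_V=2$, so the polls of a tick cannot, in total, decrease $U+V-2K$. The polls of (P1) raise it by $2B$. Over $k$ consecutive complete phases, therefore,
$$\text{change in }(U+V-2K)\ \ge\ \text{change in }W+2Bk. \tag{1}$$

**One phase.** Consider a window of $x^4$ steps that starts at a stopping time with $K\le x^{0.6}$. Call it *good* if both of the following hold:

- in each subinterval of length $\ell\le x^{1.15}$, each register receives $\lambda\ell$ arrivals, up to an error of at most $x^{0.6}$;
- no round has more than $x^{0.05}$ instructions in the window.

By Hoeffding's inequality, the lower bound on the coin probability, and a union bound, the window fails to be good with negligible probability. All periods considered below fit in the window. Implied constants depend only on $\lambda$ and $P$.

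Assume the window is good. Polls of $K$ are at most $6P$ steps apart. If $K$ stays positive for $\ell\le x^{1.15}$ steps, its increase is at most
$$\lambda\ell+x^{0.6}-\frac{\ell}{6P}+1\le x^{0.6}+1-\frac{\ell}{10P}.$$
So the busy periods of $K$, and $K$ itself, are $O(x^{0.6})$. It follows that an interval of length $\ell\le x^{1.15}$ contains $\lambda\ell+O(x^{0.6})$ successful polls of $K$. In particular, (P1) and (P3) last $O(x^{0.6})$ steps.

After $\ell$ steps of (P2), the arrivals to $r$ minus the polls of $r$ equal $(1-a_r)\lambda\ell+O(x^{0.6})$. The size of $r$ is obtained by adding this path to its initial size and reflecting at zero. A poll first fails when the unreflected path becomes negative. Thus, if the timer starts at $y\le x^{1.1}$, the phase lasts $y/\lambda+O(x^{0.6})$ steps and acts by
$$r\longmapsto\big(r+(1-a_r)y\big)^++O(x^{0.6}). \tag{2}$$
If $a_r=2$, some poll of $r$ fails when initially $r<y-O(x^{0.6})$, and none fails when $r>y+O(x^{0.6})$. Each such phase changes $U+V$ by $O(x^{0.6})$.

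**One round.** Call the start of a round *clean of size $y$* if $U=y$, $K\le P$, and $V,X_1,X_2\le y^{0.7}$. Suppose $y\in[x/2,2x]$ and the window is good.

There are at most $2x^{0.05}$ flips in the round. By (2), each starts with its timer at $y+O(x^{0.7})$. By induction over the instructions, every test is answered correctly and $X_j=2c_jy+O(x^{0.75})$ after each instruction. The resets start with timers $O(x^{1.05})$ and leave $V,X_1,X_2=O(x^{0.6})$. We obtain:

**(R)** The round simulates $M$ correctly. Unless the controller stops, the next round is clean of size $y+O(x^{0.7})$. If the round has $k$ flips, it lasts at most $5kx/\lambda$ steps.

For the last claim, each flip lasts at most $(2x+o(x))/\lambda$ steps and adds at most that much to the duration of the resets.

**Proof of (i).** Start clean of size $x$, and let $t_x=x^2/(2000\lambda)$. A *stage* lasts until the first end of a round at which the size is outside $[x/2,2x]$ or more than $t_x$ steps have passed. Suppose the window is good. By (R), the controller does not stop, and the stage ends within $2t_x$ steps, clean of size $x'\ge x/3$.

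By Kolmogorov's inequality, $W$ moves by $x/4$ or more within $2t_x$ steps with probability at most $192\lambda t_x/x^2<1/10$. Suppose it does not. By (1), the size at the end of a round, after $k$ flips in the stage, is at least $3x/4+2Bk-o(x)$. This exceeds $x/2$. After $t_x$ steps, (R) gives $k\ge x/10^4$, so it exceeds $2x$. Hence $x'>2x$.

Choose $x_0$ so that, for $x>x_0$, these statements hold and the window fails to be good with probability at most $x_0/(5x)$. Run successive stages, each with its own window and starting size $x_j$, for $j\ge1$. Put $\Phi_j=x_0/x_j$, but freeze $\Phi$ at $1$ once a window is not good or a size is at most $x_0$. (Here goodness is required only until the stage ends.) Before freezing,
$$\mathbb E[\Phi_{j+1}\mid\text{past}]\le\Big(\frac15+\frac12+\frac3{10}\Big)\Phi_j=\Phi_j.$$
By the maximal inequality for nonnegative supermartingales, $\Phi$ ever reaches $1$ with probability at most $x_0/x$. Taking $x\ge2x_0$ proves (i).

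**Proof of (ii).** Let $M$ halt after $N$ instructions. Given the past, a round is cut short by one of its first $N$ instruction coins with probability at most $1-(19/20)^N$. Outside a negligible event, therefore:

- the window is good;
- $W$ moves by at most $x^{1.7}$ in the first $x^{3.2}$ steps;
- no $\lceil x^{0.05}\rceil$ consecutive rounds in the window are all cut short.

Assume these hold and the controller does not stop. The phase in progress ends within $O(x^{0.6})$ steps, by the argument for (2).

As long as $U+V\le2x$ at the ends of phases, a flip adds $O(x)$ to $X_1,X_2$, and the resets return them to $O(x^{0.6})$. All timers then start below $x^{1.1}$. Each phase lasts at most $x^{1.15}$ steps and changes $U+V$ by $O(x^{0.6})$. By (1), $U+V$ therefore reaches $3x/2$ within $x^2$ phases, and overshoots by $O(x^{0.6})$.

The next round is clean of size $3x/2+O(x^{0.65})$. By (R), the following $\lceil x^{0.05}\rceil$ rounds have sizes in $[x,2x]$ and are all correct. One of them is not cut short, so it reaches the halt. This takes fewer than $x^4$ steps, a contradiction. ∎

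## Appendix II. Proof of Theorem 1

Let $q$ be the number of states of the controller in Lemma 1. Put $C=4q\kappa$ and $\gamma_0=1/(2C)$. For $k=1,2,3$, define
$$b_k=\frac{8}{\gamma_{k-1}},\qquad \gamma_k=\frac{3^{-4C}\gamma_{k-1}}{8b_k}.$$
The $b_k$ are integers. Let $L=b_1b_2b_3$, so that $L>q$.

### A. The Ring Road

**Local time.** The ring has $n$ slots, numbered $0,\dots,n-1$. In its $k$-th *lap*, slot $j$ passes position $v\in[0,n)$ at time $(k-1)n+j+v$. At position $v$, we measure time by the local clock $t+n-v$. On these clocks, slot $j$ sweeps the whole ring, in order of position, at the single instant $kn+j$.

The system is empty at local time $0$. Each on-ramp has no arrivals for at most $n$ initial steps, which changes arrival counts by a bounded amount. From now on time is local. This does not affect under-saturation.

**Stations.** With release times of period $nL$, we can prescribe, for each on-ramp, slot, and lap number modulo $L$, whether the on-ramp is *open* to that slot.

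A *station* is a group of consecutive on-ramps with the same destination and the same openings. Its queue is the sum of their queues. A slot is *offered* to a station if it arrives empty while the station is open to it. It then takes one vehicle if the queue is positive.

We place all nodes at positive multiples of $T$ and use only slots whose numbers are multiples of $T$. We take $n$ to be a multiple of $T$ large enough for the nodes and slots below. Every release time is then the start of a cycle, so the quotas play no role.

**Layout.** A *site* is an off-ramp followed by $L$ stations. A vehicle bound for a site leaves at that off-ramp. The *control zone* consists of the following, in order:

1. a site $D$;
2. for each register $r$, an off-ramp $e_r$, a station $r$, a site $r^0$, and a site $r^+$;
3. *state sites* $1,\dots,q$;
4. an off-ramp $e_E$, a station $E$ called the *fuse*, and an off-ramp $e_*$.

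The stations of this zone are the *working* stations. The *flag zone* contains one block for each working station $i$. The block consists of a station $f_i$ (the *short flag*), a station $F_i$ (the *long flag*), and an off-ramp. The ring consists of the flag zone, then a station $H$, then the control zone.

Write $\lambda=\theta/(20CLn)$. Let $\bar\lambda$ correspond to $\theta=4q$, so that $\kappa\bar\lambda$ corresponds to $\theta=C$. The stations are as follows.

| Station | On-ramps | Mean arrivals per lap | Destination |
|---|---|---|---|
| $H$ | $20L$ | $\theta/C$ | $e_*$ |
| $f_i$ | $40CL/b_1$ | $2\theta/b_1$ | off-ramp of its block |
| $F_i$ | $40CL/b_2$ | $2\theta/b_2$ | $e_*$ |
| station of a site | $40C$ | $2\theta/L$ | given below |
| $E$ | $10C$ | $\theta/(2L)$ | site $D$ |
| register $r$ | $1$ | $\theta/(20CL)$ | site $r^+$ |

**The token.** Slot $0$ is the *token*. The station $H$, the short flags, the registers and the fuse are open to it in every lap. The $k$-th station of a site is open to it in the laps congruent to $k$ modulo $L$. By choosing the destination of that station, we choose where the site sends the token in those laps. With lap numbers taken modulo $L$, the choices are these.

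- State site $s$ sends the token to $e_E$ in lap $s-1$. In all other laps it sends the token around the ring to itself.
- In lap $s\in[q]$, site $D$ sends it to $e_{r(s)}$.
- In lap $s\in[q]$, each site $r^0$ sends it to state site $s^0$, and each site $r^+$ to state site $s^+$. The successor "stop" means $e_*$.
- In the remaining laps, the sites $D$, $r^0$ and $r^+$ send it to $e_*$.

Every route is shorter than one lap.

**Private slots.** Each working station $i$ has two further slots $\sigma_i,\sigma_i'$ of its own. In laps divisible by $b_1$, the stations $f_i$ and $F_i$ are open to $\sigma_i$. In laps divisible by $b_2$, the stations $F_i$ and $i$ are open to $\sigma_i'$. There are no other openings.

The *regular* openings are those of $f_i$ to $\sigma_i$, of $F_i$ to $\sigma_i'$, and of the site stations to the token. For $\theta\ge1$, these stations receive on average at least two arrivals per regular opening.

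The layout gives three facts.

**(F1)** In the laps in which it is used, $\sigma_i$ is offered to $F_i$ exactly when it finds $f_i$ empty. Likewise, $\sigma_i'$ is offered to $i$ exactly when it finds $F_i$ empty.

**(F2)** In each lap the token is offered either to $H$ and all short flags, or to none of them. In the second case it carries a vehicle from the fuse or from a state site bound for itself. After a release by $H$, the token is offered to $H$ again in the next lap.

**(F3)** Suppose the long flags and site stations stay nonempty, and the fuse is nonempty whenever it is offered the token. Suppose the token is delivered to state site $s$, or to $D$ in lap $s$. From then on it executes the controller from state $s$, and (A) holds with $P=Ln$ if $0<\theta\le C$. The fuse is offered the token only in laps $0,\dots,q-1$. The token is next offered to $H$ in the lap after the controller stops.

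To check (F3), follow the token. It is held by site $s$ until lap $s-1$, and the fuse then carries it to $D$. In lap $s$ it is delivered to $e_r$, where $r=r(s)$. If $r$ is nonempty, one of its vehicles carries the token to $r^+$. Otherwise $r^0$ picks it up. It then goes to the site of the correct successor. By (F1), the registers lose no other vehicles.

### B. The Machine Does Not Halt

If $\theta>C$, the station $H$ receives more than one vehicle per lap on average and is saturated. So let $4q\le\theta\le C$.

Consider the following finite pattern of arrivals, which has positive probability. For a long initial period, vehicles arrive in every possible step at the flags, the site stations and the fuse. After time $n$, a large number $x$ of vehicles arrive at $U$. There are no other arrivals.

The token reaches $D$ empty in lap $1$ and starts the controller. The controller stays in state $1$, because $K$ is empty. At the end of the period, $U=x$ and the flags, site stations and fuse have large queues.

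For the fuse, call the token's laps $0,\dots,q-1$ its regular openings. Since $\theta\ge4q$, it too has at least two arrivals per regular opening on average. For each flag, site station and the fuse, consider the event that its queue would stay positive forever if every regular opening removed a vehicle. Each event has positive probability, by the positive drift.

By Lemma 1(i), there is also a positive probability that the controller never stops when driven by the register arrivals with the timing in (F3). These events depend on arrivals at different stations, so they are independent.

On their intersection, induction on time with (F1)–(F3) shows that vehicles are released only at regular openings and polls. The token is never again offered to $H$. Hence $Q_H$ grows linearly with positive probability, which proves (ii).

### C. The Machine Halts

Let $0<\theta<C$. We prove two intermediate claims at the end. Uniformly in $t$ and $s$, the following probabilities are negligible in $u$:
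$$\mathbb P\big(Q_H(t)=0,\ \max_iQ_i(t)>u\big), \tag{3}$$
$$\mathbb P\big(Q_H(s)=0,\ Q_H>0\text{ throughout }(s,s+u]\big). \tag{4}$$

Fix $t$, and let $t-v$ be the last time up to $t$ at which $Q_H=0$. At most $m$ vehicles arrive per step. So if $Q_i(t)>(m+1)u$, then either $v>u$, or $v\le u$ and $Q_i(t-v)>u$. Sum (4) over $v>u$ and (3) over $v\le u$. This shows that $\mathbb P(Q_i(t)>(m+1)u)$ is negligible, uniformly in $t$. All moments are therefore bounded, which proves (i).

Taking $\kappa=2$ and $\lambda=\bar\lambda$ shows that under-saturation is undecidable. An algorithm approximating the throughput within a factor $c$ would decide halting once $\kappa>c^2$.

### Proof of (3)

Say that a random set of times $\mathcal T$ has *rate* $\gamma$ if
$$\mathbb P\big(Q_H(t)=0,\ |\mathcal T\cap[t-u,t)|<\gamma\theta u/n\big)$$
is negligible in $u$, uniformly in $t\ge u$.

If $Q_H(t)=0$, every vehicle that arrived at $H$ during $[t-u,t)$ was released during that interval. By (F2) and a Chernoff bound, the offers of the token to each short flag have rate $\gamma_0$. We pass this along the flags in two steps.

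*Step 1.* Suppose the offers of one slot to station $i$ have rate $\gamma$, and $i$ has at most $\gamma\theta/4$ arrivals per lap on average. Call an offer *unused* if it finds $i$ empty. We claim that the unused offers have rate $\gamma/2$.

Suppose fewer than $\gamma\theta u/(2n)$ of them lie in $[t-u,t)$. Let $t-v$ be the last time up to $t-u$ at which $i$ was empty. The number of offers in $[t-v,t)$ is at most the number of arrivals there plus $\gamma\theta v/(2n)+1$. So either there are fewer than $\gamma\theta v/n$ offers, or there are at least $\gamma\theta v/(2n)-1$ arrivals. Jointly with $Q_H(t)=0$, both have probability negligible in $v$. Summing over $v\ge u$ proves the claim.

*Step 2.* Suppose in addition that $i$ is a flag, with a regular opening every $b$ laps. We claim that the regular openings that find it empty have rate $3^{-4C}\gamma/(8b)$.

The regular openings divide time into intervals, each containing at most $b$ offers of the given slot. By Step 1, outside a negligible event, $Q_H(t)=0$ implies that at least $\gamma\theta u/(4bn)$ complete intervals in $[t-u,t)$ contain an unused offer.

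Given the past up to the first unused offer in an interval, there is no further arrival at $i$ in that interval with probability at least
$$(1-\lambda)^{40CLn}\ge e^{-4\theta}\ge3^{-4C}.$$
In that case the next regular opening finds $i$ empty. These successive trials dominate independent Bernoulli($3^{-4C}$) trials, so a Chernoff bound proves the claim.

Now apply both steps to $f_i$, using $2/b_1=\gamma_0/4$. By (F1), the offers of $\sigma_i$ to $F_i$ have rate $\gamma_1$. Applying both steps to $F_i$ shows that the offers of $\sigma_i'$ to $i$ have rate $\gamma_2$. Finally, Step 1 applies to the working station $i$, since $2/L\le\gamma_2/4$.

Thus, outside a negligible event, $Q_H(t)=0$ implies that every station was empty at some time in $[t-u,t]$. Its queue at time $t$ is then at most $mu$. This bound is automatic when $t<u$, so (3) follows.

### Proof of (4)

Choose $\eta>0$ with $\theta/C<1-2\eta$, and work on the event in (4).

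Suppose $H$ releases a vehicle during $(s,s+\eta u]$. By (F2), it then releases one in every lap until $s+u$. This requires at least $(1-\eta)u/n-1$ arrivals at $H$ in $u$ steps, which has negligible probability.

We may therefore assume that the token is not offered to $H$ during $I=(s,s+\eta u]$. There are two cases.

*Case $\theta\le1$.* We claim that the fuse releases a vehicle in every period of $L$ laps, numbered $0,\dots,L-1$, that lies in $I$.

Suppose it releases none in laps $0,\dots,q-1$. By (F2), the token leaves each such lap $k$ with a vehicle from some state site $s_k$ bound for itself. Hence $s_k\ne k+1$. That vehicle stays in the token until site $s_k$, so $s_{k+1}\ge s_k$. Induction gives $s_k\ge k+2$, which is impossible for $k=q-1$.

So the fuse releases at least $\eta u/(Ln)-3$ vehicles during $I$. Its mean number of arrivals there is at most $\eta u/(2Ln)$. By (3), its queue at time $s$ is at most $u^{1/2}$ outside a negligible event. A Chernoff bound finishes this case.

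*Case $\theta>1$.* Put $x=u^{1/5}$ and $w=\lceil x^{0.4}\rceil$. Outside a negligible event, the following hold:

- all queues at time $s$ are at most $w$, by (3);
- in every subinterval of $I$ of length $w$, each flag and site station has more arrivals than regular openings.

By (F2), the short flags are served only at regular openings during $I$. They are therefore nonempty in $I$ after time $s+w$. By (F1), the long flags are then nonempty after $s+2w$, and the site stations after $s+3w$. The fuse is nonempty whenever it is offered the token, except possibly in the last lap of $I$, since otherwise the token would next be offered to $H$.

Consider the first sweep of the token after time $s+4w$. By (F2), it is delivered to a state site or to $D$. In the second case the lap lies in $[q]$, since otherwise $D$ sends the token to $e_*$ and it is offered to $H$. So (F3) applies. The token executes the controller from some state, with all registers at most $5w+n\le x^{1/2}$.

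By Lemma 1(ii), the controller started from this configuration stops within $x^4=u^{4/5}$ steps, outside a negligible event. For large $u$, the token is then offered to $H$ during $I$, a contradiction. This proves (4). ∎

## Appendix III. Proof of Theorem 2

A *two-tape automaton* is a finite directed graph with an initial state and a set of final states. Each transition reads one letter, $0$ or $1$, from one of two tapes. It *accepts* a pair of words $(u,v)$ if some path from the initial state to a final state reads $u$ from tape 1 and $v$ from tape 2. It is undecidable whether such an automaton accepts all of $\{0,1\}^*\times\{0,1\}^*$ [18], [19].

### A. The Network

Add a marker letter $\#_j$ to tape $j$, and add one new state. Join each final state to the new state by a transition reading $\#_1$. Join the new state to the initial state by a transition reading $\#_2$. Apart from the ends of a path, markers now occur only in adjacent pairs $\#_1\#_2$. Between two successive pairs, the path reads an accepted pair of words.

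Next, split each state into two copies. Copy $j$ keeps the outgoing transitions that read tape $j$, and each transition is duplicated so as to lead to either copy of its target. This preserves the letter sequences that paths can read. Call the resulting graph $\Gamma$.

There is one on-ramp for each tape, with three equally likely routes named after its letters. There is also one on-ramp, with a single route, for each state and each transition of $\Gamma$. We declare the following ordered pairs of routes *allowed*.

| Lag | Allowed pairs |
|---|---|
| 1 | (state, transition leaving it); (transition, its letter); (letter, any state) |
| 2 | (state, any letter); (transition, its target); (letter, any transition) |

Let roads of equal length from all $m$ on-ramps merge into one trunk, which then splits into one branch per route. Consider in turn each triple $(p,p',d)$ with $p\ne p'$, $d\in\{1,2\}$, and $(p,p')$ not allowed at lag $d$. Extend the branches of $p$ and $p'$ to a new merge node $v$, with lengths such that $d_p(v)=d_{p'}(v)+d$. Let them share one segment and diverge again. Finally, end each branch at an off-ramp.

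This network is acyclic, and $\lambda_{\rm load}=1/m$. Releases are safe exactly when at most one occurs per step, and any two distinct routes released one or two steps apart form a pair allowed at that lag.

A *run* is a maximal interval of steps that all have a release. No pair is allowed at both lags, so a run contains neither $p,p,p'$ nor $p,p',p'$ with $p\ne p'$. Hence a run is either *constant* or has no two equal neighbors. In the second case it spells a piece of a path of $\Gamma$, in the form state, transition, letter, state, and so on. Conversely, both kinds of run are safe.

### B. Every Pair Is Accepted

Suppose $N$ vehicles wait at each on-ramp. Let $k$ be the smaller of the numbers of markers in the two tape queues. Some path of $\Gamma$ reads both queues through their $k$-th markers. Each state or transition reads only one tape, so the path uses it at most $N$ times. We can therefore release this path as one run.

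By the law of large numbers, the expected number of letters left over is $o(N)$. Release them one at a time, with two idle steps before each. Then empty each remaining on-ramp in one constant run, preceded by two idle steps.

The expected duration is $mN+o(N)$. By (5) in Appendix IV, $\lambda_{\rm opt}\ge1/m=\lambda_{\rm load}$.

### C. Some Pair Is Rejected

Let $(u,v)$ be rejected. The markers cut the route sequences of the two tape on-ramps into words $w_1,w_2,\dots$ and $w_1',w_2',\dots$, where word $i$ ends at marker $i$. These words are all independent. For any $i,j$,
$$\mathbb P\big((w_i,w_j')=(u,v)\big)=\beta:=3^{-|u|-|v|-2}.$$

Consider safe releases over $t$ steps, of which at most $\delta t$ are idle. There are at most $\delta t+1$ runs. Their *record* lists, for each run, the numbers of markers $\#_1$ and $\#_2$ released by its end. It also says whether the run is constant, and whether its first marker is $\#_2$. The number of possible records is at most
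$$\sum_{k\le\delta t+1}4^k\binom{t+k}{k}^2\le e^{\psi(\delta)t+o(t)},$$
where $\psi(\delta)\to0$ as $\delta\to0$.

Call $i$ *interior* if markers $i-1$, $i$ and $i+1$ of tape 1 lie in the same run. Each run contains at most two markers of tape 1 whose index is not interior. An interior index imposes a condition on the words.

- If its run is constant, $w_i$ is empty. This has probability $1/3\le1-\beta$.
- Otherwise marker $i$ of tape 1 is followed by some marker $j$ of tape 2, and $(w_i,w_j')$ is accepted. This has probability at most $1-\beta$.

The record determines the interior indices and their partners $j$, and distinct indices have distinct partners. For a fixed record, these conditions are therefore independent. The probability that there exist such releases containing at least $t/(4m)$ markers of tape 1 is at most
$$e^{\psi(\delta)t+o(t)}(1-\beta)^{t/(4m)-2\delta t-2}.$$
Fix $\delta\in(0,1/4)$ so small that this tends to zero.

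Suppose a free-flow policy keeps the network under-saturated with $m\lambda>1-\delta$. Then $Q_i(t)/t\to0$ in probability. So the fraction of idle steps tends in probability to $1-m\lambda<\delta$. The number of markers of tape 1 released per step tends to $\lambda/3>1/(4m)$. This contradicts the bound above, and hence $\lambda_{\rm opt}\le(1-\delta)/m$.

Thus $\lambda_{\rm opt}=\lambda_{\rm load}$ exactly when the automaton accepts every pair. ∎

## Appendix IV. Proof of Theorem 3

For $y\in\mathbb N_0^m$, let $y_i$ vehicles with independent routes wait at on-ramp $i$. Let $G(y)$ be $\Delta$ plus the least number of steps in which they can be released safely and in order. The mean $g(y)=\mathbb E[G(y)]$ is a computable rational.

Changing one route changes $G(y)$ by at most $2\Delta$. Indeed, one can delay that vehicle by $\Delta$ steps and all later releases by $2\Delta$ steps.

Let $\lambda_r$ be the value of the linear program
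$$\max\Big\{\lambda:\ \sum_yz_y\,y_i\ge\lambda\ \text{ for all }i,\quad \sum_yz_y\,g(y)\le1,\quad z\ge0\Big\},$$
where $y$ ranges over $\{0,\dots,r\}^m$.

**Lower bound.** Take an optimal $z$. The policy serves batches one after another. For each batch it draws $y$ with probability proportional to $z_y$ and takes the first $y_i$ vehicles at each on-ramp $i$. It makes up any shortage with fictitious vehicles having independent routes. It releases the batch optimally and then pauses for $\Delta$ steps.

No route is read before its batch is formed. So the pairs of batch size and duration are bounded, i.i.d., and independent of the arrival times. In the long run they offer each on-ramp at least $\lambda_r$ places per step.

Let $\lambda<\lambda_r$. If $Q_i(t)>u+r$, then for some $v\ge u$ the arrivals in the last $v$ steps number at least the places offered in those steps, minus $r$. By Chernoff bounds, this has probability exponentially small in $v$. Summing over $v$ shows that the network is under-saturated. Hence
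$$\lambda_{\rm opt}\ge\lambda_r\ge\frac{r}{g(r,\dots,r)}. \tag{5}$$

**Upper bound.** Cut the first $kr$ steps of a free-flow policy into $k$ blocks of length $r$. Let $y^{(j)}$ count the releases in block $j$. Let $G_j$ be the value of $G$ for the vehicles released in that block, so that $G_j\le r+\Delta$.

McDiarmid's inequality [20] states the following. If a function of $N$ independent variables changes by at most $c$ when one of them changes, then it falls $a$ or more below its mean with probability at most $\exp(-2a^2/(Nc^2))$.

For a fixed sequence $(y^{(j)})$, the sum $\sum_jG_j$ depends on at most $mkr$ routes and has mean $\sum_jg(y^{(j)})$. Taking $c=2\Delta$ and $a=2\Delta mk\sqrt{r\ln(r+1)}$ gives probability at most $(r+1)^{-2mk}$. There are $(r+1)^{mk}$ sequences. So, with probability tending to one as $k\to\infty$, the sequence produced by the policy satisfies
$$\sum_jg(y^{(j)})\le k(r+\Delta)+a=kr(1+\delta_r).$$

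If the network is under-saturated, then $\sum_jy_i^{(j)}/(kr)\to\lambda$ in probability for each $i$. Let $z_y$ be the number of blocks with counts $y$, divided by $kr(1+\delta_r)$. With probability tending to one, this is feasible for the linear program with value $\lambda/(1+\delta_r)-o(1)$. Hence $\lambda\le(1+\delta_r)\lambda_r$. ∎
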